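\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hZ}{\widehat{\mathcal{Z}}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sech}{\operatorname{sech}}

\title{The Optimal Width Exponent \\ for Shallow Networks trained with Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

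\begin{document}

\maketitle

\begin{abstract}
We determine how wide a two-layer network with smooth activation has to be, in the worst case, for early stopped gradient descent to reach the minimax rate of its neural tangent kernel. Under a source condition of order $r$ and an effective dimension of order $b$, with $2r+b>1$, this rate is reached after $T=n^{1/(2r+b)}$ iterations. We prove that a width of order $T^{\omega}$ suffices, where
\[
\omega=\max\{\,2-2r,\ 1+b(2r-1),\ 2r+b-1\,\}.
\]
The constants do not depend on the input dimension, and a logarithmic factor enters only if $\omega=1$. The best previous exponent was $\max\{3-4r,2r\}$. We also prove lower bounds for the trained network which show that $\omega$ cannot be decreased for any such $r$ and $b$. In particular, for misspecified targets the network can need polynomially more neurons than its linearization.
\end{abstract}

{\bf Keywords:} Neural Tangent Kernel $\bullet$ Gradient Descent $\bullet$ Network Width $\bullet$ Lower Bounds

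\section{Introduction}

A very wide neural network trained with gradient descent (GD) behaves like a kernel method whose kernel is the neural tangent kernel (NTK) \cite{JGH18,COB19}. The statistical theory of kernel methods is well developed. If the regression function has smoothness $r$ relative to the kernel and the effective dimension has exponent $b$, the minimax rate in $L^2$ is $n^{-r/(2r+b)}$, and GD attains it after $T=n^{1/(2r+b)}$ iterations \cite{CDV07,BM18}. This paper asks for the smallest width at which a finite network inherits this rate.

For shallow networks with smooth activation, the rate was obtained in \cite{NS21} for averaged stochastic gradient descent (SGD) and $r\in[1/2,1]$, at exponential width. A polynomial width for SGD is given in \cite{CGS24} in the capacity independent case. The work closest to ours is that of Nguyen and M\"ucke \cite{NM23a}. They treat GD in the whole range $2r+b>1$ and require $T^{\max\{3-4r,2r\}}$ neurons, up to logarithmic factors and a power of the input dimension $d$. Later work selects width and stopping time from the data \cite{NM26} and covers deep networks at width $T^{2r+4}$ \cite{ZWW26}. We know of no improvement of the exponent of \cite{NM23a}, and of no lower bound on the width in this setting.

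More is known about random feature models, which include the linearized network. For ridge regression and $r\in[1/2,1]$, it is enough to have $T^{1+b(2r-1)}$ features, up to logarithms \cite{RR17}. The extension to GD in \cite{NM23b} uses $T$ features for $r<1/2$ and $T^{2r}$ features for $r>1$; see also \cite{Wan26}. Under concentration assumptions on the features, a threshold of the form $n/T$ was found for ridge regression in \cite{DLM24}. The guarantees for networks are thus weaker than those for random features, and it was not known whether this reflects a real difference.

\medskip
{\bf Our contribution.} We work in the setting of \cite{NM23a}, with the same network, initialization and algorithm. Define
\begin{equation}\label{eq:omega}
\omega:=\begin{cases}
2-2r & : r\in(0,\frac12),\\
1+b(2r-1) & : r\in[\frac12,1],\\
2r+b-1 & : r\in(1,\infty).
\end{cases}
\end{equation}
\begin{itemize}
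\item A width of order $\max\{T^\omega,T\log^2T\}$ gives the minimax rate, with no dependence on $d$. Compared with \cite{NM23a}, this saves the factors $T^{1-2r}$, $T^{(1-b)(2r-1)}$ and $T^{1-b}$ in the three ranges of $r$.
\item The exponent $\omega$ is optimal whenever $2r+b>1$. At every width below $T^\omega$, up to a polylogarithmic factor, the trained network misses the rate on some admissible problem. For $r<1/2$ the threshold is sharp up to constants.
\item For $r\ge1/2$, the known feature counts for random features therefore suffice for the network. For $r<1/2$ they do not, because GD can be trapped on a problem that its linearization solves.
\item The weights stay within distance $O(T^{(1/2-r)_+})$ of the initialization. This removes a factor $\log T$ from the radius in \cite{NM23a}, and it holds at the smaller width.
\end{itemize}

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|l|l|l|l|}
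\hline References & $r<\frac12$ & $\frac12\le r\le 1$ & $r>1$ & Model \\
\hline\hline \cite{NM23b} & $T$ & $T^{1+b(2r-1)}$ & $T^{2r}$ & random features \\
\hline \cite{ZWW26} & $T^{2r+4}$ & $T^{2r+4}$ & $T^{2r+4}$ & deep network \\
\hline \cite{NM23a} & $T^{3-4r}$ & $T^{2r}$ & $T^{2r}$ & shallow network \\
\hline\hline This work, sufficient and necessary & $T^{2-2r}$ & $T^{1+b(2r-1)}$ & $T^{2r+b-1}$ & shallow network \\
\hline
\end{tabular}
\caption{Width at which $T=n^{1/(2r+b)}$ steps of GD give the rate $n^{-r/(2r+b)}$. Logarithmic factors and powers of $d$ are omitted.}
\end{center}
\end{table}

{\bf Organization.} Section \ref{sec:setup} describes the model. Section \ref{sec:main} states the results and outlines their proofs. The complete proofs are in the Appendices.

\medskip
{\bf Notation.} We write $\|\cdot\|$ for Hilbert space norms and operator norms, $\|\cdot\|_{L^2}$ for the norm of $L^2(\cX,\rho_X)$, and $\|f\|_n^2=\frac1n\sum_jf(x_j)^2$. For a self-adjoint operator $A$ we set $A_\lambda=A+\lambda I$, and $\preceq$ is the semidefinite order. Also $z_+=\max\{z,0\}$. The positive constants $c,C$ may change from line to line. They depend at most on the parameters $C_\sigma,\tau,\kappa,\alpha,C_Y,R,r,b,c_b$ introduced below, and never on $d,n,M,T,\delta$. We write $A\asymp B$ if $cB\le A\le CB$.

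\section{Setup}\label{sec:setup}

\subsection{Two-Layer Neural Networks}

Let $\cX$ be the closed unit ball of $\R^d$. We observe an i.i.d.\ sample $(x_j,y_j)_{j\le n}$ from a distribution $\rho$ on $\cX\times\R$ with marginal $\rho_X$, and want to estimate $g_\rho(x)=\E[Y\mid X=x]$. Fix $\gamma\in[0,1]$. A neuron with parameter $\vartheta=(a,w,\beta)\in\R\times\R^d\times\R$ and a network of even width $M$ with parameter $\theta=(\vartheta_1,\dots,\vartheta_M)$ are the functions
\[
\psi(\vartheta,x)=a\,\sigma(\langle w,x\rangle+\gamma\beta),\qquad
g_\theta(x)=\frac1{\sqrt M}\sum_{i=1}^M\psi(\vartheta_i,x).
\]
Derivatives of $\psi$ are always taken in $\vartheta$.

\begin{assumption}[Activation Function]\label{ass:act}
The function $\sigma$ is twice differentiable. The numbers $|\sigma(0)|$, $\|\sigma'\|_\infty$, $\|\sigma''\|_\infty$ and the Lipschitz constant of $\sigma''$ are at most $C_\sigma$.
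\end{assumption}

The bounds on $\|x\|$ and $|\sigma(0)|$ are also used in \cite{NM23a}, where they are implicit in the bound on the kernel. All parameters are trained by GD with constant step size $\alpha$:
\[
\theta_{t+1}=\theta_t-\frac\alpha n\sum_{j=1}^n\big(g_{\theta_t}(x_j)-y_j\big)\nabla_\theta g_{\theta_t}(x_j).
\]

{\bf Initialization.} We use the symmetric initialization of \cite{ZXLM20,NS21,NM23a}. Let $m=M/2$ and $\tau>0$, and draw $w_1,\dots,w_m$ uniformly from the unit sphere of $\R^d$, independently of each other and of the sample. Neuron $i\le m$ starts at $\vartheta_i^0:=(\tau,w_i,0)$ and neuron $m+i$ starts at $(-\tau,w_i,0)$. Hence $g_{\theta_0}=0$.

\subsection{Neural Tangent Kernel}

For a unit vector $w$ put
\begin{align*}
K^w(x,x')&:=\big\langle\nabla\psi((\tau,w,0),x),\nabla\psi((\tau,w,0),x')\big\rangle\\
&\ =\sigma(\langle w,x\rangle)\sigma(\langle w,x'\rangle)+\tau^2(\langle x,x'\rangle+\gamma^2)\,\sigma'(\langle w,x\rangle)\sigma'(\langle w,x'\rangle).
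\end{align*}
The tangent kernel at initialization is $K_M=\frac1m\sum_iK^{w_i}$ and the NTK is $K_\infty=\E_wK^w$. Their integral operators on $L^2(\cX,\rho_X)$ are denoted by $\cL_M$ and $\cL$. We fix $\kappa\ge1$ with $K^w(x,x)\le\kappa^2$ for all $w$ and $x$. One may always take $\kappa^2=1+(4+2\tau^2)C_\sigma^2$. The step size satisfies $0<\alpha\le\kappa^{-2}$ throughout.

\section{Main Results}\label{sec:main}

\subsection{Assumptions and Main Results}

The assumptions on $\rho$ are those of \cite{NM23a}.

\begin{assumption}[Data Distribution]\label{ass:data}
Almost surely, $|Y|\le C_Y$.
\end{assumption}

\begin{assumption}[Source Condition]\label{ass:source}
There are $r>0$ and $h_\rho$ with $\|h_\rho\|_{L^2}\le R$ such that $g_\rho=\cL^rh_\rho$.
\end{assumption}

For $r\ge1/2$ the target lies in the reproducing kernel Hilbert space of the NTK. The case $r<1/2$ is called misspecified.

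\begin{assumption}[Effective Dimension]\label{ass:dim}
There is $b\in[0,1]$ such that $\tr(\cL\cL_\lambda^{-1})\le c_b\lambda^{-b}$ for all $\lambda>0$.
\end{assumption}

We call a problem $(d,\sigma,\rho)$ \emph{admissible} if it satisfies Assumptions \ref{ass:act}, \ref{ass:data}, \ref{ass:source} and \ref{ass:dim}. Probabilities refer jointly to the sample and the initialization.

\medskip
{\bf Rates of convergence.} The first theorem bounds the error in terms of the number of iterations and the width. It makes no hypothesis on the trajectory of the weights.

\begin{theorem}\label{thm:upper}
There is a constant $C$ such that the following holds for every admissible problem. Let $T\ge3$, $\delta\in(0,1)$ and $\ell=\log(e/\delta)$, and suppose that
\begin{equation}\label{eq:cond}
n\ge\max\{T^{2r+b},\,C\ell\,T\log T\},\qquad M\ge C\ell^2\max\{T^{2-2r},\,T\log^2T\}.
\end{equation}
Then, with probability at least $1-\delta$,
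\begin{equation}\label{eq:upper}
\|g_{\theta_T}-g_\rho\|_{L^2}\le C\ell\;T^{-r}\Big(1+\sqrt{T^{\omega}/M}\Big).
\end{equation}
\end{theorem}

If $2r+b>1$, the condition on $n$ holds for $T=\lfloor n^{1/(2r+b)}\rfloor$ as soon as $n$ is large. Since $\omega\ge2-2r$, we obtain the minimax rate.

\begin{corollary}[Rate of Convergence]\label{cor:rate}
Let $2r+b>1$ and $T_n=\lfloor n^{1/(2r+b)}\rfloor$. There is $n_0$, depending on $\delta$ and the parameters but not on $d$, such that for every admissible problem and all $n\ge n_0$, with probability at least $1-\delta$,
\[
\|g_{\theta_{T_n}}-g_\rho\|_{L^2}\le C\ell\;n^{-\frac r{2r+b}},\qquad\text{provided that}\quad M\ge C\ell^2\max\{T_n^\omega,\,T_n\log^2T_n\}.
\]
\end{corollary}

For $r=1$ and $b=1/4$, the required width drops from $n^{8/9}$ in \cite{NM23a} to $n^{5/9}$. For $r=1/4$ and $b=1$, it drops from $n^{4/3}$ to $n$. The exponent is strictly smaller than in \cite{NM23a} unless $r=1/2$, or $b=1$ and $r>1/2$. In these cases the earlier exponent turns out to be optimal.

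\medskip
{\bf Movement of the weights.} The proof of Theorem \ref{thm:upper} also controls the whole trajectory.

\begin{theorem}[Bound for the Weights]\label{thm:weights}
Under the hypotheses of Theorem \ref{thm:upper}, with probability at least $1-\delta$,
\[
\max_{t\le T}\|\theta_t-\theta_0\|\le C\ell\;T^{(1/2-r)_+}.
\]
\end{theorem}

\medskip
{\bf Fewer neurons do not suffice.} The next theorem concerns the actual GD iterates of the network, with both layers trained.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $r>0$, $b\in[0,1]$, $2r+b>1$ and $\tau=\gamma=1$. Let $C_\sigma,C_Y,R,c_b$ be sufficiently large absolute constants, let $\kappa^2=1+6C_\sigma^2$, and fix $\alpha\in(0,\kappa^{-2}]$. There are $c,C,T_0$ with the following property. Let $T\ge T_0$ and $n\ge T^{2r+b}$, and let $M\le T^\omega$ be even. In each of the cases below there is an admissible problem, with $d\le C\log T$ and noiseless labels, such that with probability at least $1/2$
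\[
\|g_{\theta_T}-g_\rho\|_{L^2}\ge c\,T^{-r}\,\Gamma .
\]
\begin{enumerate}
\item[a)] If $M\le T$, then $\Gamma=(T/M)^r\,(\log T)^{-5r}$.
\item[b)] If $r<\frac12$ and $M\ge T^{1-r/2}$, then $\Gamma=(T^\omega/M)^{r/\omega}$.
\item[c)] If $r\ge\frac12$ and $M\ge\sqrt T$, then $\Gamma=\big(\min\{1,M/T\}\,(\log T)^{-17}\big)^{r+1}\sqrt{T^\omega/M}$.
\end{enumerate}
\end{theorem}

Part c) shows that the width term in \eqref{eq:upper} is attained, up to logarithms, for all $T\le M\le T^\omega$. The three parts together cover every width below $T^\omega$.

\begin{corollary}[Optimality of the Exponent]\label{cor:lower}
In the setting of Theorem \ref{thm:lower} there are $\eta>0$ and $q\ge0$, depending only on $r$ and $b$, such that for every even $M\le T^\omega$ some admissible problem satisfies
\[
\|g_{\theta_T}-g_\rho\|_{L^2}\ge c\,T^{-r}\,\frac{(T^\omega/M)^{\eta}}{\log^qT}
\]
with probability at least $1/2$. For $r<1/2$ one can take $q=0$.
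\end{corollary}

Thus Corollary \ref{cor:rate} is false for every exponent smaller than $\omega$, even if its constants are allowed to grow polynomially in $d$. In the example for part b) we have $K_M=K_\infty$, so the linearized network is exactly the infinite-width kernel method. The failure there is caused by the nonlinearity alone.

These are worst-case statements for the given initialization and stopping time. The hard problem depends on $T$ and $M$, and the example for part b) has $d=1$, where the initialization takes only two values. A particular activation in a particular dimension may need fewer neurons. For $r\ge1/2$ a polylogarithmic gap remains between the upper and lower bounds.

\subsection{Outline of Proof}\label{sec:outline}

Changing the sign of the output weights of the last $m$ neurons is an orthogonal change of variables, so it commutes with GD. Afterwards the network reads
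\[
g_\theta(x)=\frac1{\sqrt M}\sum_{i=1}^m\big(\psi(\vartheta_i^+,x)-\psi(\vartheta_i^-,x)\big),
\]
and both $\vartheta_i^+$ and $\vartheta_i^-$ start at $\vartheta_i^0$. We define $u=(u_i)_{i\le m}$ and $v=(v_i)_{i\le m}$ by
\[
\vartheta_i^\pm=\vartheta_i^0+(v_i\pm u_i)/\sqrt2,\qquad\text{so that}\qquad\|\theta-\theta_0\|^2=\|u\|^2+\|v\|^2 .
\]
The linear part of $g_\theta$ at $\theta_0$ depends only on $u$. This part and the Taylor remainder are
\[
(\cZ u)(x):=\frac1{\sqrt m}\sum_{i=1}^m\langle\nabla\psi(\vartheta_i^0,x),u_i\rangle,\qquad \cR_\theta:=g_\theta-\cZ u .
\]
Let $(u_t,v_t)$ be the coordinates of $\theta_t$, and let $\bar u_t$ be the GD iterates of the linear model $u\mapsto\cZ u$, started at $0$. As in \cite{NM23a}, we split the error into three terms:
\begin{equation}\label{eq:decomp}
\|g_{\theta_T}-g_\rho\|_{L^2}\le\underbrace{\|\cR_{\theta_T}\|_\infty}_{I}+\underbrace{\|\cZ(u_T-\bar u_T)\|_{L^2}}_{II}+\underbrace{\|\cZ\bar u_T-g_\rho\|_{L^2}}_{III}.
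\end{equation}

The quadratic part of $I$ is bilinear in $u$ and $v$, and $v$ moves only through second-order effects. Hence $I$ is of order $1/M$ rather than $1/\sqrt M$. Expansions at a symmetric initialization appear in \cite{BL20}, and corrections of order $1/M$ to the NTK dynamics in \cite{HY20}. What we need is their sharp dependence on the training time. Let $B$ bound $\|\bar u_t\|$, and let $S$ bound the sum over $t\le T$ of the errors of the linear model. We prove the deterministic estimate
\[
I+II\lesssim \frac{BS}{\sqrt{MT}}\qquad\text{if}\quad M\gtrsim TB^2+S^2,
\]
with $II$ measured in a regularized empirical norm. Since $B\approx T^{(1/2-r)_+}$, this condition produces the exponent $2-2r$. Its limit as $r\to0$ agrees with the tight scaling $\sqrt M\approx T$ for general lazy models found in \cite{BAL23}.

For $III$ we use the operator method of \cite{CDV07,RR17}. All perturbations of $\cL$ are measured after multiplication by $\cL_\lambda^{-1/2}$, which preserves the effective dimension when $r>1$.

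The lower bounds use three different mechanisms. In a), no neuron is active on the data. In b), the network output is a product of two factors, and GD drives them into a sign pattern that is incompatible with the labels. In c), fitting one heavy data point creates random errors at up to $T^b$ light points, and $T$ steps are too few to remove them.

\begin{thebibliography}{ZXLM20}

\bibitem[BAL23]{BAL23} E.~Boix-Adser\`a and E.~Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141, 2023.

\bibitem[Bha97]{Bha97} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem[BL20]{BL20} Y.~Bai and J.~D.~Lee. Beyond linearization: On quadratic and higher-order approximation of wide neural networks. In \emph{ICLR}, 2020.

\bibitem[BM18]{BM18} G.~Blanchard and N.~M\"ucke. Optimal rates for regularization of statistical inverse learning problems. \emph{Found. Comput. Math.}, 18:971--1013, 2018.

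\bibitem[CDV07]{CDV07} A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.}, 7:331--368, 2007.

\bibitem[CGS24]{CGS24} D.~Cao, Z.-C.~Guo, and L.~Shi. Generalization analysis of online stochastic gradient descent for overparameterized two-layer neural networks. arXiv:2407.07670, 2024.

\bibitem[COB19]{COB19} L.~Chizat, E.~Oyallon, and F.~Bach. On lazy training in differentiable programming. In \emph{NeurIPS}, 2019.

\bibitem[DLM24]{DLM24} L.~Defilippis, B.~Loureiro, and T.~Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. In \emph{NeurIPS}, 2024.

\bibitem[FSS18]{FSS18} D.~J.~Foster, A.~Sekhari, and K.~Sridharan. Uniform convergence of gradients for non-convex learning and optimization. In \emph{NeurIPS}, 2018.

\bibitem[HY20]{HY20} J.~Huang and H.-T.~Yau. Dynamics of deep neural networks and neural tangent hierarchy. In \emph{ICML}, 2020.

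\bibitem[JGH18]{JGH18} A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In \emph{NeurIPS}, 2018.

\bibitem[Mau16]{Mau16} A.~Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{ALT}, 2016.

\bibitem[Min17]{Min17} S.~Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.}, 127:111--119, 2017.

\bibitem[NM23a]{NM23a} M.~Nguyen and N.~M\"ucke. How many neurons do we need? A refined analysis for shallow networks trained with gradient descent. arXiv:2309.08044, 2023.

\bibitem[NM23b]{NM23b} M.~Nguyen and N.~M\"ucke. Random feature approximation for general spectral methods. arXiv:2308.15434, 2023; see also arXiv:2506.16283.

\bibitem[NM26]{NM26} M.~Nguyen and N.~M\"ucke. A smoothed discrepancy principle for random feature methods and neural networks. arXiv:2609.21017, 2026.

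\bibitem[NS21]{NS21} A.~Nitanda and T.~Suzuki. Optimal rates for averaged stochastic gradient descent under neural tangent kernel regime. In \emph{ICLR}, 2021.

\bibitem[RR17]{RR17} A.~Rudi and L.~Rosasco. Generalization properties of learning with random features. In \emph{NeurIPS}, 2017.

\bibitem[Tro15]{Tro15} J.~A.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8:1--230, 2015.

\bibitem[Wan26]{Wan26} C.~Wang. On the optimality of random features under general conditions: Misspecified cases and robust learning. arXiv:2610.18333, 2026.

\bibitem[ZWW26]{ZWW26} J.~Zhou, P.~Wang, D.~Wagner, Y.~Lei, M.~Kloft, and Y.~Ying. Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772, 2026.

\bibitem[ZXLM20]{ZXLM20} Y.~Zhang, Z.-Q.~J.~Xu, T.~Luo, and Z.~Ma. A type of generalization error induced by initialization in deep neural networks. In \emph{Mathematical and Scientific Machine Learning}, 2020.

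\end{thebibliography}

\appendix

\section{Preliminaries}

From now on $\lambda=1/T$. We regard $\cZ$ as an operator from $\R^{m(d+2)}$ to $L^2(\cX,\rho_X)$, and define $\hZ u=((\cZ u)(x_j))_{j\le n}$ with values in $(\R^n,\|\cdot\|_n)$. When $\hZ^*$ is applied to a function, the function is evaluated on the sample. We have $\cL_M=\cZ\cZ^*$, and we put
\[
\Sigma=\cZ^*\cZ,\qquad\hS=\hZ^*\hZ,\qquad\|u\|_\lambda=\|\hS_\lambda^{1/2}u\| .
\]
The operators $\cL,\cL_M,\Sigma,\hS$ have trace at most $\kappa^2$. Moreover $\|\cZ u\|_n\le\|u\|_\lambda$, $\|u\|\le\sqrt T\|u\|_\lambda$ and $\|\hS_\lambda^{-1/2}\hZ^*\|\le1$.

Let $\pi_t(s)=(1-\alpha s)^t$ and $\varphi_t=\alpha\sum_{k<t}\pi_k$. With $\by=(y_j)_j$, the linear iterates are $\bar u_t=\varphi_t(\hS)\hZ^*\by$. For $s\in[0,\kappa^2]$ we have $0\le\pi_t(s)\le e^{-\alpha st}$, $s\varphi_t(s)=1-\pi_t(s)$ and $\varphi_t(s)\le t$. Hence, for $0\le t\le T$ and $a\ge0$,
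\begin{equation}\label{eq:filter}
(s+\lambda)^a\pi_t(s)\le C_a(t+1)^{-a},\qquad(s+\lambda)\varphi_t(s)\le2,\qquad(s+\lambda)^{1/2}\varphi_t(s)\le\sqrt{2t}.
\end{equation}

Let $\cB$ be the ball of radius $\tau+2$ around the origin of $\R^{d+2}$. For a parameter vector $\theta$ we write $|\theta|_\infty$ for the largest Euclidean norm of its $M$ neurons. If $|\theta-\theta_0|_\infty\le1$, then all neurons of $\theta$ lie in $\cB$. The noise $\varepsilon_j=y_j-g_\rho(x_j)$ enters through
\[
\zeta:=\|\hS_\lambda^{-1/2}\hZ^*\varepsilon\|+\zeta',\qquad
\zeta':=\max_{k=1,2}\ \sup_{\vartheta\in\cB}\Big\|\frac1n\sum_{j=1}^n\varepsilon_j\nabla^k\psi(\vartheta,x_j)\Big\| .
\]
Finally we abbreviate $\cR_t=\cR_{\theta_t}$ and $e_t=\|g_{\theta_t}-g_\rho\|_n+\zeta$.

\section{Error Bounds}

We treat the three terms of \eqref{eq:decomp} in turn. The first two subsections are deterministic, and their constants depend only on $C_\sigma,\tau,\kappa,\alpha$.

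\subsection{Bounding I}

\begin{proposition}\label{prop:taylor}
Let all neurons of $\theta$ and $\theta'$ lie in $\cB$, and let $(u,v)$ be the coordinates of $\theta$. Then
\begin{align}
\|\cR_\theta\|_\infty&\le\frac C{\sqrt M}\Big(\|u\|\,\|v\|+|\theta-\theta_0|_\infty\|\theta-\theta_0\|^2\Big),\label{eq:taylor}\\
\|\cR_\theta-\cR_{\theta'}\|_\infty&\le\frac C{\sqrt M}\max\{\|\theta-\theta_0\|,\|\theta'-\theta_0\|\}\;\|\theta-\theta'\|.\label{eq:taylor-lip}
\end{align}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:taylor}]
Put $D_i^\pm=(v_i\pm u_i)/\sqrt2$ and $H_i=\nabla^2\psi(\vartheta_i^0,x)$. We have $\frac12\langle D_i^+,H_iD_i^+\rangle-\frac12\langle D_i^-,H_iD_i^-\rangle=\langle u_i,H_iv_i\rangle$. Taylor's formula and Lemma \ref{lem:lip} give
\[
\psi(\vartheta_i^+,x)-\psi(\vartheta_i^-,x)=\sqrt2\,\langle\nabla\psi(\vartheta_i^0,x),u_i\rangle+\langle u_i,H_iv_i\rangle+O\big(\|D_i^+\|^3+\|D_i^-\|^3\big).
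\]
Summing over $i$ and using the Cauchy--Schwarz inequality proves \eqref{eq:taylor}. The gradient of $\theta\mapsto\cR_\theta(x)$ is $\nabla g_\theta(x)-\nabla g_{\theta_0}(x)$. By Lemma \ref{lem:lip} its norm is at most $C\|\theta-\theta_0\|/\sqrt M$. Integrating along the segment from $\theta$ to $\theta'$ proves \eqref{eq:taylor-lip}.
\end{proof}

\subsection{Bounding II}

\begin{lemma}\label{lem:step}
If all neurons of $\theta_t$ lie in $\cB$, then $|\theta_{t+1}-\theta_t|_\infty\le Ce_t/\sqrt M$ and
\begin{equation}\label{eq:rec}
u_{t+1}=u_t-\alpha\hZ^*(\hZ u_t+\cR_t-\by)+\xi_t,\qquad\|\xi_t\|+\|v_{t+1}-v_t\|\le\frac{Ce_t}{\sqrt M}\|\theta_t-\theta_0\| .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Let $F(\vartheta)=\frac1n\sum_j(g_{\theta_t}(x_j)-y_j)\psi(\vartheta,x_j)$. By Lemma \ref{lem:lip} and the definition of $\zeta'$, both $\|\nabla F\|$ and $\|\nabla^2F\|$ are at most $Ce_t$ on $\cB$. One GD step adds $\mp\alpha M^{-1/2}\nabla F(\vartheta_i^\pm)$ to $\vartheta_i^\pm$, which proves the first claim. The $i$-th blocks of $u$ and $v$ change by
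\[
-\frac\alpha{\sqrt{2M}}\big(\nabla F(\vartheta_i^+)+\nabla F(\vartheta_i^-)\big)\qquad\text{and}\qquad-\frac\alpha{\sqrt{2M}}\big(\nabla F(\vartheta_i^+)-\nabla F(\vartheta_i^-)\big).
\]
If $\vartheta_i^\pm$ is replaced by $\vartheta_i^0$, the first expression becomes the $i$-th block of $-\alpha\hZ^*(g_{\theta_t}-\by)$ and the second vanishes. The error of this replacement is at most $Ce_tM^{-1/2}\sum_\pm\|\vartheta_i^\pm-\vartheta_i^0\|$. Square and sum over $i$.
\end{proof}

The next theorem compares the network with its linearization. It is used for both the upper and the lower bounds.

\begin{theorem}\label{thm:compare}
There is a constant $C_0$ with the following property. Let $B>0$ and $\varrho_0\ge\dots\ge\varrho_T>0$ satisfy
\[
\|\bar u_t\|\le B,\qquad\|\cZ\bar u_t-g_\rho\|_n+\zeta\le\varrho_t\qquad(0\le t\le T),
\]
and put $S=\sum_{t=0}^T\varrho_t$. If $M\ge C_0(TB^2+S^2)$, then for all $t\le T$
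\begin{equation}\label{eq:compare}
\|\theta_t-\theta_0\|\le3B,\qquad\|\cR_t\|_\infty+\|u_t-\bar u_t\|_\lambda\le\frac{C\,BS}{\sqrt{M(t+1)}} .
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
The constants $C$ in this proof do not depend on $C_0\ge1$, which is chosen large at the end. Put $\tilde\varrho_t=\varrho_t+S/\sqrt{T(t+1)}$. This sequence is decreasing, $\sum_{t<T}\tilde\varrho_t\le3S$, and $\tilde\varrho_t\ge S/T$ for $t<T$. We prove \eqref{eq:compare} together with $e_t\le\tilde\varrho_t$ by induction. The case $t=0$ is clear. Let $1\le t\le T$ and assume both claims at all times $j<t$.

\medskip
{\bf Step I: The weights.} Applying Lemma \ref{lem:step} successively gives $|\theta_j-\theta_0|_\infty\le CS/\sqrt M\le1$ for $j\le t$, so the neurons stay in $\cB$. By \eqref{eq:rec},
\begin{equation}\label{eq:xi}
\|\xi_j\|+\|v_{j+1}-v_j\|\le CB\tilde\varrho_j/\sqrt M\qquad(j<t).
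\end{equation}
Hence $\|v_j\|\le CBS/\sqrt M\le B$ for $j\le t$. Now \eqref{eq:taylor} yields, for $j<t$,
\begin{equation}\label{eq:Rbound}
\|\cR_j\|_\infty\le CB^2S/M\le S/T .
\end{equation}
Subtracting the recursion for $\bar u_t$ from \eqref{eq:rec} gives
\begin{equation}\label{eq:duhamel}
u_t-\bar u_t=\sum_{j<t}\pi_{t-1-j}(\hS)\big(\xi_j-\alpha\hZ^*\cR_j\big).
\end{equation}
By \eqref{eq:filter} we have $\|\pi_k(\hS)\hZ^*\|\le C(k+1)^{-1/2}$. Therefore
\[
\|u_t-\bar u_t\|\le CBS/\sqrt M+C\sqrt T\,B^2S/M\le B .
\]
It follows that $\|\theta_t-\theta_0\|\le3B$. Consequently \eqref{eq:Rbound} also holds for $j=t$.

\medskip
{\bf Step II: Increments in time.} For $j<t$, restarting \eqref{eq:rec} at time $j$ gives
\[
u_t-u_j=-\varphi_{t-j}(\hS)\hZ^*(\hZ u_j-\by)+\sum_{k=j}^{t-1}\pi_{t-1-k}(\hS)\big(\xi_k-\alpha\hZ^*\cR_k\big).
\]
On the sample, $\hZ u_j-\by=(g_{\theta_j}-g_\rho)-\cR_j-\varepsilon$. Thus $\|\hS_\lambda^{-1/2}\hZ^*(\hZ u_j-\by)\|\le e_j+\|\cR_j\|_\infty\le2\tilde\varrho_j$. From \eqref{eq:filter}, \eqref{eq:xi} and \eqref{eq:Rbound} we get
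\[
\|\theta_t-\theta_j\|\le C\sqrt{t-j}\;\tilde\varrho_j+C(t-j)B\tilde\varrho_j/\sqrt M\le C\sqrt{t-j}\;\tilde\varrho_j ,
\]
where we used $M\ge TB^2$. By \eqref{eq:taylor-lip},
\begin{equation}\label{eq:Rinc}
\|\cR_t-\cR_j\|_\infty\le CB\sqrt{t-j}\;\tilde\varrho_j/\sqrt M .
\end{equation}

\medskip
{\bf Step III: The prediction error.} We freeze the remainder at time $t$ in \eqref{eq:duhamel}. This standard device from the regularity theory of parabolic equations avoids a factor $\log T$. It gives
\[
u_t-\bar u_t=-\varphi_t(\hS)\hZ^*\cR_t+\sum_{j<t}\pi_{t-1-j}(\hS)\big(\xi_j-\alpha\hZ^*(\cR_j-\cR_t)\big).
\]
By \eqref{eq:filter}, \eqref{eq:xi} and \eqref{eq:Rinc},
\[
\|u_t-\bar u_t\|_\lambda\le2\|\cR_t\|_\infty+C\sum_{j<t}\Big(\frac{\|\xi_j\|}{\sqrt{t-j}}+\frac{\|\cR_j-\cR_t\|_\infty}{t-j}\Big)\le2\|\cR_t\|_\infty+\frac{CB}{\sqrt M}\sum_{j<t}\frac{\tilde\varrho_j}{\sqrt{t-j}} .
\]
The factor $\tilde\varrho_j$ decreases in $j$ and $(t-j)^{-1/2}$ increases. By Chebyshev's sum inequality the last sum is at most $\frac1t\cdot3S\cdot2\sqrt t$. Also $\|\cR_t\|_\infty\le CB^2S/M\le CBS/\sqrt{MT}$. This proves \eqref{eq:compare}. Finally
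\[
e_t\le\varrho_t+\|\cR_t\|_\infty+\|u_t-\bar u_t\|_\lambda\le\varrho_t+\frac{C}{\sqrt{C_0}}\cdot\frac S{\sqrt{T(t+1)}}\le\tilde\varrho_t ,
\]
which completes the induction.
\end{proof}

\subsection{Bounding III}

Put $\Delta:=\ell\,T^{-r}(1+\sqrt{T^\omega/M})$. We use that $\omega\ge\max\{1,2r-1\}$ for all $r$, and that $\omega+1-2r\le1$ for $r\ge1/2$. Under \eqref{eq:cond} this gives
\begin{equation}\label{eq:Delta}
T^{1/2-r}\big(1+\ell\sqrt{T^\omega/M}\big)\le2T^{(1/2-r)_+},\qquad\sqrt T\,\Delta\le2\ell\,T^{(1/2-r)_+}.
\end{equation}

\begin{proposition}\label{prop:linear}
Under the hypotheses of Theorem \ref{thm:upper}, the following holds with probability at least $1-\delta$. We have $\Sigma_\lambda\preceq2\hS_\lambda$ and $\zeta\le C\Delta$, and for all $0\le t\le T$
\[
\|\bar u_t\|\le C\ell\,T^{(1/2-r)_+},\qquad
\|\cZ\bar u_t-g_\rho\|_n+\|\cZ\bar u_t-g_\rho\|_{L^2}\le C\Big((t+1)^{-r}+\Delta\sqrt{\tfrac T{t+1}}\Big).
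\]
The constants here do not increase when the constant in \eqref{eq:cond} is enlarged.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
We use nine concentration bounds, each with failure probability $\delta/9$, and work on the intersection of the corresponding events.

\medskip
{\bf Step I: The initialization.} Let $A_i$ be the integral operator of $K^{w_i}$. These operators are i.i.d.\ and positive, with $\tr A_i\le\kappa^2$, mean $\cL$ and average $\cL_M$. We have
\[
\tr(\cL_\lambda^{-1}A_i)\le\kappa^2T,\qquad\E\tr(\cL_\lambda^{-1}A_i)\le c_bT^b,\qquad\|\cL_\lambda^{-1/2}A_i\|_{HS}^2\le\kappa^2\tr(\cL_\lambda^{-1}A_i).
\]
Proposition \ref{prop:bernstein} and \eqref{eq:cond} therefore give
\begin{equation}\label{eq:features}
\tfrac12\cL_\lambda\preceq\cL_{M,\lambda}\preceq\tfrac32\cL_\lambda,\qquad\tr(\cL_\lambda^{-1}\cL_M)\le CT^b,\qquad\|\cL_\lambda^{-1/2}(\cL_M-\cL)\|\le C\ell\sqrt{T^b/M}.
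\end{equation}

Define the deterministic function $f=\cL^{r-1}\mathbf 1_{[\lambda,\infty)}(\cL)h_\rho$. By the spectral theorem,
\[
\|f\|\le CT^{(1-r)_+},\qquad\langle f,\cL f\rangle\le CT^{(1-2r)_+},\qquad\|\cL_\lambda^{-1/2}(g_\rho-\cL f)\|\le RT^{1/2-r}.
\]
For any fixed $h$ we have $\|\cL_\lambda^{-1/2}A_ih\|^2\le\tr(\cL_\lambda^{-1}A_i)\langle h,A_ih\rangle$, and hence
\begin{equation}\label{eq:twobounds}
\E\|\cL_\lambda^{-1/2}A_ih\|^2\le C\min\{T\langle h,\cL h\rangle,\ T^b\|h\|^2\}.
\end{equation}
We claim that $\E\|\cL_\lambda^{-1/2}A_if\|^2\le CT^{\omega+1-2r}$. For $r\le1/2$ this follows from the first bound in \eqref{eq:twobounds}, and for $r\ge1$ from the second. For $1/2<r<1$, split $f$ spectrally at the level $\nu=T^{b-1}$. Apply the first bound below $\nu$ and the second above $\nu$. The results are $CT\nu^{2r-1}$ and $CT^b\nu^{2r-2}$, and both equal $CT^{\omega+1-2r}$.

Almost surely, $\|\cL_\lambda^{-1/2}A_if\|^2\le CT^{1+(2-2r)_+}\le CM\,T^{\omega+1-2r}$. Proposition \ref{prop:bernstein} a) thus gives $\|\cL_\lambda^{-1/2}(\cL_M-\cL)f\|\le C\ell\,T^{1/2-r}\sqrt{T^\omega/M}$. Together with \eqref{eq:features} and \eqref{eq:Delta}, we obtain
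\[
Q:=\|\cL_{M,\lambda}^{-1/2}(g_\rho-\cL_Mf)\|\le CT^{1/2-r}\big(1+\ell\sqrt{T^\omega/M}\big)\le C\min\{\sqrt T\Delta,\,T^{(1/2-r)_+}\}.
\]
We compare the iterates with
\[
u^*:=\cZ^*f+\cZ^*\cL_{M,\lambda}^{-1}(g_\rho-\cL_Mf).
\]
This vector does not depend on the sample. It satisfies $g_\rho-\cZ u^*=\lambda\cL_{M,\lambda}^{-1}(g_\rho-\cL_Mf)$ and $\|u^*-\cZ^*f\|\le Q$. Moreover $\|\cZ^*f\|^2\le\frac32\langle f,\cL_\lambda f\rangle\le3\langle f,\cL f\rangle$. Hence
\begin{equation}\label{eq:ustar}
\|g_\rho-\cZ u^*\|_{L^2}\le C\Delta,\qquad\|u^*-\cZ^*f\|\le C\sqrt T\Delta,\qquad\|u^*\|\le CT^{(1/2-r)_+}.
\end{equation}

\medskip
{\bf Step II: The sample.} We condition on the initialization. Write $(\cZ u)(x)=\langle\Phi(x),u\rangle$, so that $\|\Phi(x)\|\le\kappa$. By \eqref{eq:features},
\[
\E\|\Sigma_\lambda^{-1/2}\Phi(X)\|^2=\tr(\cL_{M,\lambda}^{-1}\cL_M)\le CT^b ,
\]
and $\|\Sigma_\lambda^{-1/2}\Phi(X)\|^2\le\kappa^2T$. Apply Proposition \ref{prop:bernstein} c) to $\Phi(x_j)\otimes\Phi(x_j)$, and part a) to $\Sigma_\lambda^{-1/2}\Phi(x_j)\otimes\Phi(x_j)$ and to $\varepsilon_j\Sigma_\lambda^{-1/2}\Phi(x_j)$. Since $n\ge\max\{T,T^{2r+b}\}$, we get
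\begin{equation}\label{eq:sample}
\tfrac12\Sigma_\lambda\preceq\hS_\lambda\preceq\tfrac32\Sigma_\lambda,\qquad\|\hS_\lambda^{-1/2}(\hS-\Sigma)\|+\|\hS_\lambda^{-1/2}\hZ^*\varepsilon\|\le C\ell\sqrt{T^b/n}\le C\Delta .
\end{equation}
By \eqref{eq:ustar}, $|g_\rho-\cZ u^*|^2\le CT^{(1-2r)_+}\le CnT^{-2r}$ almost everywhere. Proposition \ref{prop:bernstein} b) gives
\begin{equation}\label{eq:emp}
\|g_\rho-\cZ u^*\|_n\le C\Delta .
\end{equation}
Proposition \ref{prop:uniform} gives $\zeta'\le C\sqrt{\ell/n}\le C\Delta$. Hence $\zeta\le C\Delta$.

\medskip
{\bf Step III: A source condition for $u^*$.} We show that
\begin{equation}\label{eq:source}
u^*=\hS_\lambda^{r-1/2}p+p',\qquad\|p\|\le C,\quad\|p'\|\le C\sqrt T\Delta ,
\end{equation}
with $p=0$ if $r<1/2$. For $r<1/2$ this is contained in \eqref{eq:ustar}.

Let $r\ge1/2$. Then $f=\cL_\lambda^{r-1}h_1$ with $\|h_1\|\le2R$. We claim that $f=\cL_{M,\lambda}^{r-1}h_2+f'$ with $\|h_2\|\le C$ and $\|\cZ^*f'\|\le C\sqrt T\Delta$. If $r\le1$, then \eqref{eq:features} and the operator monotonicity of $s\mapsto s^{2-2r}$ give $\|\cL_{M,\lambda}^{1-r}\cL_\lambda^{r-1}\|\le2$, so we can take $f'=0$. If $r>1$, take $h_2=h_1$. Proposition \ref{prop:powers} and \eqref{eq:features} then give
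\[
\|\cZ^*f'\|\le\|\cL_{M,\lambda}^{1/2}(\cL_\lambda^{r-1}-\cL_{M,\lambda}^{r-1})h_1\|\le C\ell\sqrt{T^b/M}\le C\sqrt T\Delta .
\]
Next, $\cZ^*\cL_{M,\lambda}^{r-1}h_2=\Sigma_\lambda^{r-1/2}p$, where $p=\Sigma_\lambda^{-1/2}\cZ^*h_2$ has norm at most $\|h_2\|$. By Proposition \ref{prop:powers} and \eqref{eq:sample},
\[
\|(\Sigma_\lambda^{r-1/2}-\hS_\lambda^{r-1/2})p\|\le\sqrt T\,\|(\Sigma_\lambda^{r-1/2}-\hS_\lambda^{r-1/2})p\|_\lambda\le C\sqrt T\Delta .
\]
With \eqref{eq:ustar} this proves \eqref{eq:source}.

\medskip
{\bf Step IV: Conclusion.} We have
\[
\bar u_t-u^*=-\pi_t(\hS)u^*+\varphi_t(\hS)\hZ^*(\by-\hZ u^*).
\]
By \eqref{eq:filter}, \eqref{eq:sample} and \eqref{eq:emp}, the second summand has $\|\cdot\|_\lambda$-norm at most $C\Delta$. By \eqref{eq:filter} and \eqref{eq:source}, the first has $\|\cdot\|_\lambda$-norm at most $C(t+1)^{-r}+C\Delta\sqrt{T/(t+1)}$. Since $\|\cZ u\|_n\le\|u\|_\lambda$ and $\|\cZ u\|_{L^2}\le\sqrt2\|u\|_\lambda$, the error bound follows from \eqref{eq:ustar} and \eqref{eq:emp}. The same identity gives $\|\bar u_t\|\le\|u^*\|+C\sqrt T\Delta$, and \eqref{eq:Delta} finishes the proof.
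\end{proof}

\section{Proof: Rates and Movement of the Weights}

\begin{proof}[Proof of Theorems \ref{thm:upper} and \ref{thm:weights}]
On the event of Proposition \ref{prop:linear}, we apply Theorem \ref{thm:compare} with
\[
B=C\ell\,T^{(1/2-r)_+},\qquad\varrho_t=C\big((t+1)^{-r}+\Delta\sqrt{T/(t+1)}\big).
\]
Then $S\le C(T\Delta+\Lambda)$, where $\Lambda=0$ for $r<1$, $\Lambda=\log T$ for $r=1$, and $\Lambda=1$ for $r>1$. By \eqref{eq:Delta},
\[
TB^2+S^2\le C\ell^2\max\{T^{2-2r},T\}.
\]
So the width condition of Theorem \ref{thm:compare} holds if the constant in \eqref{eq:cond} is large enough. The first bound in \eqref{eq:compare} is Theorem \ref{thm:weights}. The second, together with $\Sigma_\lambda\preceq2\hS_\lambda$, gives
\[
I+II\le\frac{CBS}{\sqrt{MT}}\le C\Delta\,B\sqrt{\frac TM}+\frac{C\ell\Lambda}{\sqrt{MT}}\le C\Delta .
\]
For the last term we used $M\ge T\log^2T$ if $r=1$, and $\omega\ge2r-1$ if $r>1$. Proposition \ref{prop:linear} gives $III\le C\Delta$. Now \eqref{eq:decomp} proves \eqref{eq:upper}.
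\end{proof}

\section{Proof: Fewer Neurons do not suffice}

Throughout this section $\tau=\gamma=1$ and $T$ is large in terms of $r,b,\alpha$. The labels are $Y=g_\rho(X)$, so $\zeta=0$. The marginal $\rho_X$ has finitely many atoms $\sx_j$, with masses $p_j$ and empirical frequencies $\hat p_j$. To verify Assumption \ref{ass:dim} we use
\begin{equation}\label{eq:capacity}
\tr\big(\cL(\cL+s I)^{-1}\big)\le s^{-b}\sum\nolimits_j\mu_j^b\qquad(s>0),
\end{equation}
where $\mu_j$ runs over the nonzero eigenvalues of $\cL$.

In parts a) and c) we take $d=\lceil D\log T\rceil$, with $D\ge10$ large in terms of $r$. Let $w$ be uniform on the sphere and let $\mathbf e$ be a fixed unit vector. The density of $\langle w,\mathbf e\rangle$ is $f_d(z)=f_d(0)(1-z^2)^{(d-3)/2}$, with $f_d(0)\asymp\sqrt d$. We need the following consequences of this formula. The density is log-concave and decreasing on $[0,1]$. It satisfies $|(\log f_d)'|\le d$ on $[-0.6,0.6]$. On $[0,1/2]$ it takes every value in $[1/T,1]$.

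\subsection{Inactive Neurons}

\begin{proof}[Proof of Theorem \ref{thm:lower} a)]
Choose $s\in[0,1/2]$ with $f_d(s)=1/M$. Fix a function $\sigma_0$ that satisfies Assumption \ref{ass:act} and equals $z_+^3$ for $z\le1$, and put $\sigma(z)=\sigma_0(z-s)$. Let $\rho_X$ be the point mass at $\mathbf e$. Then $\cL$ is multiplication by $\mu=K_\infty(\mathbf e,\mathbf e)\le19$, and
\[
\mu\ge\int_{s+1/d}^{s+2/d}\sigma'(z)^2f_d(z)\,dz\ge\frac c{d^5M}.
\]
The label $g_\rho(\mathbf e)=(\mu/19)^r$ gives an admissible problem. We have $\mathbb P(\langle w,\mathbf e\rangle>s)\le f_d(s)=1/M$. Hence, with probability at least $1/2$, all $m=M/2$ directions satisfy $\langle w_i,\mathbf e\rangle\le s$. Then $\nabla g_{\theta_0}(\mathbf e)=0$, so GD never moves. The error equals $(\mu/19)^r\ge c(d^5M)^{-r}$.
\end{proof}

\subsection{A Trap for Gradient Descent}

\begin{proof}[Proof of Theorem \ref{thm:lower} b)]
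{\bf Step I: The problem.} Let $d=1$. Fix a smooth, even, $\frac13$-periodic function $\sigma$ with $\sigma(z)=z^2/2$ for $|z|\le1/9$. Put $\epsilon=M^{-1/(4-4r)}$, so that $\sqrt M\epsilon^{2-2r}=1$. Since $M\ge T^{1-r/2}$, both $\epsilon$ and $T\epsilon^4$ tend to $0$ as $T\to\infty$, uniformly in $M$. There are four atoms $\sx_j=z_j+\epsilon s_j$, $j=0,\dots,3$, where
\[
z=(0,\tfrac13,\tfrac23,\tfrac23),\qquad s=(3,-3,-1,0),\qquad p=(1-2\nu-\nu^2,\ \nu,\ \nu,\ \nu^2).
\]
The small absolute constant $\nu$ is fixed in Step III. The labels are
\[
g_\rho(\sx_j)=\sqrt M\epsilon^2\,\mathsf y_j,\qquad\mathsf y_j=s_j\big(\tfrac{20}3-16\sx_j\big),\qquad\text{so that}\quad\mathsf y=(20,-4,4,0)+O(\epsilon),\quad \mathsf y_3=0 .
\]

As $\sigma$ is even, changing the sign of $(w,\beta)$ in one neuron preserves $g_\theta$ and commutes with GD. We may therefore assume that all $w_i=1$. Also $K_M=K_\infty=K^{w}$ with $w=1$. This kernel has rank at most $3$, so \eqref{eq:capacity} gives Assumption \ref{ass:dim}.

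Since $\sigma'(\sx_j)=\epsilon s_j$, on the atoms we have $g_\rho=\langle\nabla\psi((1,1,0),\cdot),\xi\rangle$ with $\xi=\sqrt M\epsilon\,(0,-16,\frac{20}3)$. Hence $g_\rho=\cL^{1/2}h$ with $\|h\|\le\|\xi\|$. By H\"older's inequality for the spectral measure, $h_\rho=\cL^{1/2-r}h$ satisfies
\[
\|h_\rho\|\le\|h\|^{2r}\|g_\rho\|_{L^2}^{1-2r}\le21\sqrt M\epsilon^{2-2r}=21 .
\]
Also $|g_\rho|\le21\epsilon^{2r}$. So the problem is admissible.

\medskip
{\bf Step II: Reduction to two neurons.} At all times, the neurons $\vartheta_i^+$ coincide, and so do the neurons $\vartheta_i^-$. Write $\vartheta^\pm=(a_\pm,w_\pm,\beta_\pm)$ for their common values, and put $X=(\vartheta^+,\vartheta^-)\in\R^6$. Define
\[
f_j(X)=\frac{g_\theta(\sx_j)}{\sqrt M\epsilon^2}=\frac{\psi(\vartheta^+,\sx_j)-\psi(\vartheta^-,\sx_j)}{2\epsilon^2},\qquad J(X)=\sum_{j=0}^3\hat p_j(f_j-\mathsf y_j)^2 .
\]
Then GD reads $X_{t+1}=X_t-\alpha\nabla(\epsilon^4J)(X_t)$.

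Let $\mathcal U$ be the ball around $X_0$ whose radius $\varrho$ is a small absolute constant, and let $\epsilon\le\varrho$. On $\mathcal U$ we have $w_\pm\sx_j+\beta_\pm-z_j=O(\varrho)$, so only the quadratic pieces of $\sigma$ are used. There $\psi=O(\varrho^2)$, $\nabla\psi=O(\varrho)$ and $\nabla^2\psi=O(1)$. For small $\varrho$ it follows that $\|\nabla(\epsilon^4J)\|\le\varrho/2$ and $\|\nabla^2(\epsilon^4J)\|\le1$ on $\mathcal U$.

Suppose $\|X_t-X_0\|\le\varrho/2$. Then the segment $[X_t,X_{t+1}]$ lies in $\mathcal U$. Since $\alpha\le1$, Taylor's formula shows that $J\le J(X_t)$ on this segment, and that
\[
\|X_{t+1}-X_t\|^2\le2\epsilon^4\big(J(X_t)-J(X_{t+1})\big).
\]
By induction and the Cauchy--Schwarz inequality, $\|X_t-X_0\|^2\le2t\epsilon^4J(X_0)\le\varrho^2/4$ for all $t\le t_{\max}:=\lfloor c\epsilon^{-4}\rfloor$. Note that $T\le t_{\max}$.

On $\mathcal U$ the outputs factorize. We have $f_j=U_jV_j$, where
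\[
P_{\pm,j}=\frac{w_\pm\sx_j+\beta_\pm-z_j}\epsilon,\qquad
U_j=\frac{\sqrt{a_+}P_{+,j}-\sqrt{a_-}P_{-,j}}2,\qquad
V_j=\frac{\sqrt{a_+}P_{+,j}+\sqrt{a_-}P_{-,j}}2 .
\]
Let $Q_\pm=(\sqrt{a_+}w_+\pm\sqrt{a_-}w_-)/2$. For small $\varrho$ we have $0<Q_+\le2$ and $|Q_-|\le1/16$ on $\mathcal U$. The choice of $z$ and $s$ gives $P_{\pm,0}-2P_{\pm,1}+P_{\pm,2}=8w_\pm$ and $P_{\pm,3}-P_{\pm,2}=w_\pm$. Hence we have the exact identities
\begin{equation}\label{eq:relations}
V_0-2V_1+V_2=8Q_+,\qquad U_3=U_2+Q_-,\qquad V_3=V_2+Q_+ .
\end{equation}

\medskip
{\bf Step III: Entering the trap.} We show that $\nu$ can be fixed so that, if $\epsilon$ and $\|\hat p-p\|$ are small enough, some iterate $t_*\le C\epsilon^{-2}$ satisfies
\begin{equation}\label{eq:trap}
J<\nu,\qquad V_0>0,\qquad V_1<0,\qquad V_2>0 .
\end{equation}
Use the variables $a_\pm$, $\tilde w_\pm=(w_\pm-1)/\epsilon$ and $\tilde\beta_\pm=\beta_\pm/\epsilon$. Then $P_{\pm,j}=s_j+\tilde w_\pm\sx_j+\tilde\beta_\pm$ and $f_j=(a_+P_{+,j}^2-a_-P_{-,j}^2)/4$. In these variables GD is the Euler scheme with step $\alpha\epsilon^2$ for
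\[
\frac{d}{dt}(\tilde w_\pm,\tilde\beta_\pm)=\mp\sum_j\hat p_j(f_j-\mathsf y_j)\,a_\pm P_{\pm,j}\,(\sx_j,1),\qquad
\frac{d}{dt}a_\pm=\mp\frac{\epsilon^2}2\sum_j\hat p_j(f_j-\mathsf y_j)P_{\pm,j}^2 ,
\]
started at $\tilde w_\pm=\tilde\beta_\pm=0$ and $a_\pm=1$. The vector field is a polynomial in the state and in $(\epsilon,\hat p)$. By the convergence of Euler's method on bounded time intervals, it suffices to show that the solution for $\epsilon=0$ and $\hat p=p$ satisfies the strict inequalities \eqref{eq:trap} at some finite time. For this solution $a_\pm\equiv1$. On bounded sets of states, $E=f_0-20$ obeys
\begin{equation}\label{eq:E}
\dot E=-\tfrac{p_0}2\big(P_{+,0}^2+P_{-,0}^2\big)E+O(\nu),
\end{equation}
and the state has speed $O(|E|+\nu)$.

First let $\nu=0$. Since $\sx_0=0$, we have $\tilde w_\pm\equiv0$ and $\dot P_{\pm,0}=\mp EP_{\pm,0}$. So $P_{+,0}P_{-,0}\equiv9$, and \eqref{eq:E} gives $E\to0$. Therefore $(P_{+,0},P_{-,0})\to(9,1)$. The solution converges to the state $X^*$ with $\tilde w_\pm=0$, $\tilde\beta_+=6$ and $\tilde\beta_-=-2$. At $X^*$,
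\[
U=(4,4,4,4),\qquad V=(5,-1,1,2),\qquad f=(20,-4,4,8).
\]
In particular $X^*$ fits the first three labels exactly.

Now fix a small $\eta>0$. By continuous dependence on $\nu$, for all small $\nu>0$ the solution comes within distance $\eta$ of $X^*$ at some time. In a fixed neighborhood of $X^*$ the coefficient of $E$ in \eqref{eq:E} is at most $-1$. Hence, after a further time $t$, we have $|E|\le C(\eta e^{-t}+\nu)$ as long as the solution stays in that neighborhood. During a further time $\nu^{-1/2}$ the state thus moves by $O(\eta+\sqrt\nu)$, so it does stay there, and at the end $|E|=O(\nu)$. At that moment
\[
J\le C\nu^2+C\nu(\eta+\sqrt\nu)^2 .
\]
Choosing first $\eta$ and then $\nu$ small gives \eqref{eq:trap}.

\medskip
{\bf Step IV: Staying in the trap.} Since $n\ge T$ is large, with probability at least $1/2$ the vector $\hat p$ is as close to $p$ as Step III requires, and $p_j/2\le\hat p_j\le2p_j$ for all $j$. By Step II, $J<\nu$ along the polygonal path through $X_{t_*},\dots,X_{t_{\max}}$. On this path $|f_j-\mathsf y_j|<\sqrt2$ for $j\le2$. So $f_0$ and $f_1$ do not vanish, and $f_2\ge2$. By continuity, $V_0,V_1,V_2$ keep the signs in \eqref{eq:trap}.

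The first identity in \eqref{eq:relations} now gives $0<V_2\le16$. Hence $U_2=f_2/V_2\ge1/8\ge2|Q_-|$, and
\[
f_3=(U_2+Q_-)(V_2+Q_+)\ge\tfrac12U_2V_2\ge1 .
\]
As $\mathsf y_3=0$, we obtain $J(X_T)\ge J(X_{t_{\max}})\ge\hat p_3\ge\nu^2/2$. Therefore
\[
\|g_{\theta_T}-g_\rho\|_{L^2}^2\ge\tfrac12M\epsilon^4J(X_T)\ge cM^{-2r/(2-2r)}=c\,T^{-2r}(T^\omega/M)^{2r/\omega}.\qedhere
\]
\end{proof}

\subsection{Errors at Light Points}

\begin{proof}[Proof of Theorem \ref{thm:lower} c)]
{\bf Step I: The problem.} Put
\[
k=d^4,\qquad\varsigma^2=k^{-4}\min\{1,M/T\},\qquad\bar\mu=\frac{\varsigma^2}d,\qquad
\mu=\begin{cases}\min\{\bar\mu,T^{b-1}\}&: r\le1,\\ \bar\mu&: r>1,\end{cases}
\]
and $N=\lfloor\min\{T^b,T\mu\}\rfloor$. Since $M\ge\sqrt T$ and $T$ is large,
\begin{equation}\label{eq:params}
1/T\le\mu\le\bar\mu\le1,\qquad N\ge\max\{1,\ \bar\mu T^b/2\},\qquad\varsigma^2/(M\mu)\le\varsigma^2T/M\le k^{-4}.
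\end{equation}
Choose $s\in[0,1/2]$ with $f_d(s)=d\mu/\varsigma^2$, which lies in $[1/T,1]$. Define
\[
\chi(z)=\sech\big(d(z-s)\big),\qquad\sigma(z)=\frac\varsigma k\,\chi(z)\sin(kz).
\]
We have $|\chi'|\le d\chi$ and $|\chi^{(j)}|\le Cd^j\chi$ for $j\le3$. Since $\varsigma\le k^{-2}$, Assumption \ref{ass:act} holds with an absolute constant.

The closed ball of radius $1/(2d)$ around $(1-\frac1{2d})\mathbf e$ lies in $\cX$ and contains $\mathbf e$. By comparing volumes, a maximal $\frac1{4d}$-separated subset containing $\mathbf e$ has at least $2^d\ge N+1$ points. Thus we can pick atoms $\sx_0=\mathbf e,\sx_1,\dots,\sx_N$ with
\[
\frac1{4d}\le\|\sx_i-\sx_j\|\le\frac1d\qquad(i\ne j).
\]
Their masses are $p_j=1/(2T\mu)$ for $j\ge1$ and $p_0=1-Np_1\ge1/2$. The target is
\[
g_\rho=\cL^rh_\rho,\qquad h_\rho=c_0\,\varsigma\,\mathbf 1_{\sx_0}.
\]
The constant $c_0\in(0,1)$ is fixed in Step V. Until then, $c$ and $C$ do not depend on it.

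\medskip
{\bf Step II: The kernel.} We claim that $|K^w|\le C\varsigma^2$ and that, for $i\ne j$ and $l\ge1$,
\begin{equation}\label{eq:kernel}
K_\infty(\sx_j,\sx_j)\asymp\mu,\qquad|K_\infty(\sx_i,\sx_j)|\le Ce^{-d},\qquad\operatorname{Var}K^w(\sx_0,\sx_l)\ge c\,\varsigma^2\mu ,
\end{equation}
with absolute constants. Put $z_j=\langle w,\sx_j\rangle$. Since $\langle\sx_i,\sx_j\rangle=1+O(1/d)$, for all $i,j$ we have
\begin{equation}\label{eq:Kw}
K^w(\sx_i,\sx_j)=\varsigma^2\chi(z_i)\chi(z_j)\big(2\cos(kz_i)\cos(kz_j)+O(1/d)\big).
\end{equation}
This proves the bound on $|K^w|$.

By log-concavity, $f_d(z)\le f_d(s)e^{d|z-s|}$ for all $z$. Also $f_d(z)\ge f_d(s)/e$ for $|z-s|\le1/d$. As $\chi(z)\asymp e^{-d|z-s|}$, we get
\begin{equation}\label{eq:moments}
\E\chi(z_0)^2\asymp\E\chi(z_0)^4\asymp f_d(s)/d=\mu/\varsigma^2 .
\end{equation}
Moreover $\chi(z_j)\asymp\chi(z_0)$, because $|z_j-z_0|\le1/d$.

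Next, let $G(w)$ be a product of at most four factors of the form $\chi(z_j)$ or $\chi'(z_j)/d$. We show that
\begin{equation}\label{eq:osc}
\big|\E\,G(w)e^{\mathrm i\langle w,\xi\rangle}\big|\le Ce^{-d}\qquad\text{if}\quad\|\xi\|\ge k/(4d).
\end{equation}
Indeed, $\chi(z)=\frac12\int e^{\mathrm i\,d\,t(z-s)}\sech(\pi t/2)\,\mathrm dt$, and $\chi'/d$ has the same representation with an additional factor $\mathrm it$. Insert this for each factor of $G$. The region where some $|t|>d$ contributes at most $Ce^{-d}$. On the remaining region the total frequency $\xi'$ has norm at least $d^3/4-4d^2\ge d^2$. The Fourier transform of the sphere is given by a Bessel function. With $|J_{d/2-1}|\le1$ and $\Gamma(x)\le x^{x-1}$ for $x\ge1$, we find
\[
|\E e^{\mathrm i\langle w,\xi'\rangle}|=\Gamma(d/2)\,(2/\|\xi'\|)^{d/2-1}\,|J_{d/2-1}(\|\xi'\|)|\le d^{1-d/2}\le e^{-d}.
\]
This proves \eqref{eq:osc}.

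For $i\ne j$, the exact expression for $K^w(\sx_i,\sx_j)$ is a bounded linear combination of terms as in \eqref{eq:osc}, with $\xi=k(\pm\sx_i\pm\sx_j)$. This gives the second claim in \eqref{eq:kernel}. For the other two, use $2\cos^2x=1+\cos2x$ in \eqref{eq:Kw} and in its square. Every oscillating term is covered by \eqref{eq:osc}, so
\begin{align*}
\E K^w(\sx_j,\sx_j)&=\varsigma^2\big(1+O(1/d)\big)\,\E\chi(z_j)^2+O(e^{-d}),\\
\E K^w(\sx_0,\sx_l)^2&=\varsigma^4\big(1+O(1/d)\big)\,\E\chi(z_0)^2\chi(z_l)^2+O(e^{-d}).
\end{align*}
Since $e^{-d}\le T^{-10}$, \eqref{eq:moments} completes the proof of \eqref{eq:kernel}.

Let $\mathcal D$ be the operator of multiplication by $p_jK_\infty(\sx_j,\sx_j)$. By \eqref{eq:kernel}, $\|\cL-\mathcal D\|_{HS}\le Ce^{-d}$. So the largest eigenvalue of $\cL$ is at most $C$, and the other $N\le T^b$ eigenvalues are at most $C/T$. By \eqref{eq:capacity}, Assumption \ref{ass:dim} holds. By \eqref{eq:holder},
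\begin{equation}\label{eq:target}
\|g_\rho-\mathsf y\mathbf 1_{\sx_0}\|_{L^2}\le Ce^{-d/2},\qquad\mathsf y:=c_0\varsigma\big(p_0K_\infty(\sx_0,\sx_0)\big)^r\asymp c_0\varsigma\mu^r .
\end{equation}
All masses are at least $1/(2T)$, so $|g_\rho|\le1$ for large $T$. The problem is admissible.

\medskip
{\bf Step III: The empirical kernel matrix.} We claim that the following four events hold together with probability at least $1/2$.
\begin{enumerate}
\item $p_j/2\le\hat p_j\le2p_j$ for all $j$.
\item $K_M(\sx_0,\sx_0)\asymp\mu$.
\item $\cL_{M,\lambda}\preceq\frac32\cL_\lambda$.
\item $|K_M(\sx_0,\sx_l)|\ge c_1\varsigma\sqrt{\mu/M}$ for at least $N/2$ indices $l\ge1$, where $c_1$ is a small constant.
\end{enumerate}
The first three have probability tending to $1$. For the first, use Chernoff's bound and $np_j\ge T^{2r+b-1}/2$. For the second, use Chebyshev's inequality, since the variance is at most $C\varsigma^2\mu/M\le Ck^{-4}\mu^2$. For the third, use Proposition \ref{prop:bernstein} c) with $H=C\varsigma^2T$, which satisfies $1\le H\le CT$ and $m/H\ge ck^4$.

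For the fourth, apply the Berry--Esseen theorem to the average $K_M(\sx_0,\sx_l)$. Its standard deviation is at least $c\varsigma\sqrt{\mu/M}$. The error of the normal approximation is at most $C\varsigma/\sqrt{M\mu}\le Ck^{-2}$. For small $c_1$, each index therefore violates the inequality with probability at most $1/8$. By Markov's inequality, the fourth event has probability at least $3/4$.

On the intersection of the four events,
\[
\mathbf K:=\big(\sqrt{\hat p_i\hat p_j}\,K_M(\sx_i,\sx_j)\big)_{0\le i,j\le N}=\begin{pmatrix}\hat\mu&\mathbf z^\top\\ \mathbf z&\mathbf G\end{pmatrix},
\qquad\hat\mu\asymp\mu,\quad\|\mathbf G\|\le\frac CT,\quad\|\mathbf z\|^2\ge\frac{c\,\varsigma^2N}{TM}.
\]
The bound on $\mathbf G$ follows by restricting the third event to functions that vanish at $\sx_0$.

\medskip
{\bf Step IV: The linearized iterates.} The matrix $\mathbf K$ is positive semidefinite. Its top eigenvalue $\lambda_1$ lies in $[\hat\mu,\hat\mu+\|\mathbf G\|]$, so $\lambda_1\asymp\mu$. By interlacing, all other eigenvalues are at most $C/T$. Let $\mathbf q=(q_0,\mathbf q')$ be a unit top eigenvector and put $\eta=\|\mathbf q'\|$. The component of $\mathbf e_0=(1,0,\dots,0)$ orthogonal to $\mathbf q$ has norm $\eta$. Hence $\|\mathbf z\|\le\|(\mathbf K-\lambda_1)\mathbf e_0\|\le\lambda_1\eta$. Testing $\mathbf K\succeq\lambda_1\mathbf q\mathbf q^\top$ on $(0,\mathbf q')$ gives $\lambda_1\eta^4\le\|\mathbf G\|\eta^2$. Thus
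\begin{equation}\label{eq:eta}
\frac{c\,\varsigma}\mu\sqrt{\frac N{TM}}\le\eta\le\frac C{\sqrt{T\mu}} .
\end{equation}

Let $\mathbf g=(\sqrt{\hat p_j}\,g_\rho(\sx_j))_j$. Then
\[
\|\cZ\bar u_t-g_\rho\|_n=\|\pi_t(\mathbf K)\mathbf g\|,\qquad\|\bar u_t\|=\|\mathbf K^{1/2}\varphi_t(\mathbf K)\mathbf g\| .
\]
Since $M\le T^\omega$, the number $\mathsf y\eta/c_0$ is at least a negative power of $T$ whose exponent does not depend on $D$. For $D$ large, \eqref{eq:target} therefore gives $\mathbf g=\sqrt{\hat p_0}\,\mathsf y\,\mathbf e_0+o(\mathsf y\eta)$ as $T\to\infty$. So the component of $\mathbf g$ along $\mathbf q$ is at most $C\mathsf y$, and the orthogonal component has norm $\asymp\mathsf y\eta$. On $[0,C/T]$ we have $\pi_T\ge c$. It follows that
\begin{equation}\label{eq:linlower}
\|\cZ\bar u_T-g_\rho\|_n\ge c\,\mathsf y\eta ,
\end{equation}
and that, for $t\le T$,
\[
\|\cZ\bar u_t-g_\rho\|_n\le\varrho_t:=C\mathsf y\,(e^{-c\mu t}+\eta),\qquad
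\|\bar u_t\|\le C\mathsf y\,(\mu^{-1/2}+\sqrt T\eta)\le B:=C\mathsf y\mu^{-1/2}.
\]

\medskip
{\bf Step V: The network.} Since $r\ge1/2$, we have $B\le Cc_0\varsigma$. By \eqref{eq:params} and \eqref{eq:eta},
\[
S\le C\mathsf y\,(\mu^{-1}+T\eta)\le C\sqrt TB,\qquad TB^2\le Cc_0^2M .
\]
For small $c_0$, Theorem \ref{thm:compare} applies. It gives
\[
\|g_{\theta_T}-\cZ\bar u_T\|_n\le\frac{CBS}{\sqrt{MT}}\le C\mathsf y\eta\,\Big(\frac B{\mu\eta\sqrt{MT}}+B\sqrt{\frac TM}\Big)\le Cc_0\,\mathsf y\eta ,
\]
where we used $\mu\eta\sqrt{MT}\ge c\varsigma$. Fix $c_0$ so small that this is at most half of the right-hand side of \eqref{eq:linlower}. Using $\|\cdot\|_n\le\sqrt2\|\cdot\|_{L^2}$, \eqref{eq:eta} and \eqref{eq:params}, we obtain
\[
\|g_{\theta_T}-g_\rho\|_{L^2}\ge c\,\mathsf y\eta\ge c\,\varsigma^2\mu^{r-1}\sqrt{\frac N{TM}}\ge c\,\bar\mu^{3/2}\mu^{r-1}\sqrt{\frac{T^{b-1}}M}.
\]
If $r\le1$, then $\mu^{r-1}\ge T^{(1-b)(1-r)}$. If $r>1$, then $\mu=\bar\mu$. In both cases the right-hand side is at least $c\,\bar\mu^{r+1}T^{-r}\sqrt{T^\omega/M}$. Since $\bar\mu=d^{-17}\min\{1,M/T\}$, this is the claim.
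\end{proof}

\subsection{Collecting the Cases}

\begin{proof}[Proof of Corollary \ref{cor:lower}]
Put $W=T^\omega/M\in[1,T^\omega]$. Let $r<1/2$. For $M\ge T^{1-r/2}$ use part b). For smaller $M$, part a) gives $\Gamma\ge cT^{r^2/4}\ge cW^{r^2/(4\omega)}$.

Let $r\ge1/2$ and omit logarithmic factors. For $M\ge T$, part c) gives $W^{1/2}$. For $M\le\sqrt T$, part a) gives at least $T^{r/2}\ge W^{r/(2\omega)}$. In between, take the better of a) and c). It is at least their geometric mean with weights $\frac{r+1}{2r+1}$ and $\frac r{2r+1}$, which equals $W^{r/(4r+2)}$.
\end{proof}

\section{Technical Inequalities}

\subsection{Lipschitz Bounds}

\begin{lemma}\label{lem:lip}
For $x\in\cX$, the maps $\nabla\psi(\cdot,x)$ and $\nabla^2\psi(\cdot,x)$ are bounded and Lipschitz on $\cB$, with constants that depend only on $C_\sigma$ and $\tau$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lip}]
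Let $\vartheta=(a,w,\beta)\in\cB$ and let $\vartheta'=(a',w',\beta')$ be a unit vector. Put $z=\langle w,x\rangle+\gamma\beta$ and $z'=\langle w',x\rangle+\gamma\beta'$. Then
\begin{equation}\label{eq:derivs}
\langle\nabla\psi,\vartheta'\rangle=a'\sigma(z)+a\sigma'(z)z',\qquad\langle\vartheta',\nabla^2\psi\,\vartheta'\rangle=2a'\sigma'(z)z'+a\sigma''(z)z'^2 .
\end{equation}
The vector $(a,a',z,z')$ ranges over a bounded box that depends only on $\tau$, and it is $\sqrt2$-Lipschitz in $\vartheta$. By Assumption \ref{ass:act}, both expressions are bounded Lipschitz functions on this box. Take the supremum over $\vartheta'$.
\end{proof}

\subsection{A Uniform Bound for the Noise}

Vector contraction was applied to gradients in \cite{FSS18}; see also \cite{NM23a}. Applying it to the directional derivatives \eqref{eq:derivs} avoids any dependence on $d$.

\begin{proposition}\label{prop:uniform}
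With probability at least $1-\delta$ we have $\zeta'\le C\sqrt{\log(e/\delta)/n}$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:uniform}]
By \eqref{eq:derivs}, $\zeta'$ is the maximum of four suprema of the form $\sup_F\frac1n\sum_j\varepsilon_jh(F(x_j))$. Here $h$ is one of the two expressions in \eqref{eq:derivs} or its negative, extended to a $C$-Lipschitz function on $\R^4$. The map $F(x)=(a,a',z,z')$ is indexed by $(\vartheta,\vartheta')$. The summands are centered and $|\varepsilon_j|\le2C_Y$.

Corollary 4 of \cite{Mau16} states that, for $L$-Lipschitz functions $h_j$ and independent Rademacher signs $\epsilon_j,\epsilon_{jl}$,
\[
\E\sup_F\sum_j\epsilon_jh_j(F(x_j))\le\sqrt2L\;\E\sup_F\sum_{j,l}\epsilon_{jl}F_l(x_j).
\]
Each $F_l$ is an affine function of $x$ whose coefficient vector has norm at most $C$. So the right-hand side is at most $CL\sqrt n$. After symmetrization we apply this with $h_j=\varepsilon_jh$, and find that each supremum has expectation at most $C/\sqrt n$. Changing one observation changes the supremum by at most $C/n$. McDiarmid's inequality finishes the proof.
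\end{proof}

\subsection{Concentration Inequalities}

\begin{proposition}[Bernstein Inequalities]\label{prop:bernstein}
Let $W_1,\dots,W_k$ be i.i.d.\ with mean $W$ and average $\widehat W$.
\begin{enumerate}
\item[a)] Let the $W_i$ take values in a separable Hilbert space, with $\|W_i\|\le H$ and $\E\|W_i\|^2\le V^2$. With probability at least $1-\delta$, we have $\|\widehat W-W\|\le4(H/k+V/\sqrt k)\log(4/\delta)$.
\item[b)] Let $0\le W_i\le H$ be real. With probability at least $1-\delta$, we have $\widehat W\le2W+2H\log(1/\delta)/k$.
\item[c)] Let the $W_i$ be positive operators on a separable Hilbert space, with $\tr W_i\le\lambda H$ and $H\ge1$. With probability at least $1-16He^{-k/(18H)}$, we have $\frac12W_\lambda\preceq\widehat W_\lambda\preceq\frac32W_\lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:bernstein}]
Part a) follows from \cite[Proposition 2]{CDV07}. Part b) is the scalar Bernstein inequality with variance at most $HW$.

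For c) we use \cite[Theorem 7.7.1]{Tro15}, which extends to Hilbert spaces by finite-rank approximation as in \cite{Min17}. It concerns independent centered self-adjoint $X_i$ with $\|X_i\|\le H$ and $\sum_i\E X_i^2\preceq V$. For $t\ge\|V\|^{1/2}+H/3$ it gives
\[
\mathbb P\Big(\Big\|\sum_iX_i\Big\|>t\Big)\le8\,\frac{\tr V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Ht/3}\Big).
\]
Take $X_i=W_\lambda^{-1/2}(W_i-W)W_\lambda^{-1/2}$ and $V=kH(WW_\lambda^{-1}+\Pi)$, where $\Pi$ is any rank-one orthogonal projection. Then $kH\le\|V\|\le2kH$ and $\tr V\le2kH^2$. We may assume $k\ge18H$, since otherwise the claim is empty. The choice $t=k/2$ gives c).
\end{proof}

\subsection{Operator Inequalities}

\begin{proposition}\label{prop:powers}
Let $X,Y$ be positive invertible operators of norm at most $\kappa^2+1$. For every $s\ge0$ there is $C_s$, depending only on $s$ and $\kappa$, such that
\[
\|Y^{1/2}(X^s-Y^s)\|\le C_s\,\|Y^{-1/2}(X-Y)\| .
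\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:powers}]
The case $s=0$ is trivial. For $0<s<1$, the integral formula for fractional powers and the resolvent identity give
\[
Y^{1/2}(X^s-Y^s)=\frac{\sin\pi s}\pi\int_0^\infty t^s\;Y(Y+t)^{-1}\;Y^{-1/2}(X-Y)\;(X+t)^{-1}\,dt .
\]
The norm of the integrand is at most $t^{s-1}\min\{1,(\kappa^2+1)/t\}\,\|Y^{-1/2}(X-Y)\|$, which is integrable. The identity $X^{s+1}-Y^{s+1}=Y(X^s-Y^s)+(X-Y)X^s$ extends the claim to all $s$ by induction.
\end{proof}

Finally, positive semidefinite matrices satisfy $\|X^s-Y^s\|\le\|X-Y\|^s$ for $0<s\le1$ \cite[Theorem X.1.1]{Bha97}. For $r\ge1/2$, take $s=r/\lceil r\rceil\in[1/2,1]$ and expand the difference of the $\lceil r\rceil$-th powers of $X^s$ and $Y^s$ as a telescoping sum. If $\|X\|,\|Y\|\le\kappa^2$, this gives
\begin{equation}\label{eq:holder}
\|X^r-Y^r\|\le C\,\|X-Y\|^{1/2}.
\end{equation}

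\end{document}
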